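\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\C}{\mathcal{C}}

\begin{document}

\title{Dummy Endogenous Variables in Weakly Separable\\ Multiple Index Models without a Selection Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Vytlacil and Yildiz (2007) and Chen, Khan and Tang (2020) identify treatment effects in weakly separable models by matching covariate values across treatment arms. Both require threshold-crossing selection, and both require the outcomes of compliers to determine the indices. We remove these two requirements. The instrument is binary, the selection rule is unrestricted, and there may be defiers. The matching equation can then have several solutions at a given point. We show that the solutions which fit together into a map come from a finite group whose order divides a topological degree. The degree is $\pm1$ whenever the first stage is nonzero and $J+1$ population outcome probabilities map the $J$ indices invertibly onto the simplex. Under a local condition, which is automatic when the errors have a logit or normal component, potential outcome distributions are therefore point identified in heteroskedastic, multinomial choice and Roy models. A sufficiently large bounded range of covariates is enough. With full index support, the additive multinomial and Roy models are identified if and only if the instrument is not independent of the outcome and treatment given the covariates, even when the first stage is zero. Finally, a binary instrument generically identifies the effects of $K+1$ treatments if the outcome takes more than $KJ+1$ values, and generically fails to if it takes fewer.
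\end{abstract}

\section{Introduction}

Let an outcome depend on covariates and a binary treatment through $J$ indices, and let the treatment be chosen by an arbitrary rule:
\begin{align}
Y&=g(v(X,D),\varepsilon),\label{outcome}\\
D&=s(Z,\eta).\label{selection}
\end{align}
The index $v(X,D)$ takes values in $\R^J$, the instrument $Z$ is binary, and the functions $g$, $v$ and $s$ are unknown. The unobservables $(\varepsilon,\eta)$ are independent of $(X,Z)$ and may have any dimension and any joint distribution. Equation (\ref{selection}) thus says only that $X$ can be varied without changing who selects into treatment.\footnote{$Z$ may stand for two values of a longer vector, or for two values of an identified selection index such as the propensity score, provided that $X$ still varies given each value.} We want the distribution of $Y_d=g(v(X,d),\varepsilon)$ given $X$, which delivers average and quantile treatment effects.

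Vytlacil and Yildiz (2007) recover the mean of $Y_d$ by finding covariate values $x$ and $\tilde x$ with $v(x,1)=v(\tilde x,0)$. They assume a single index in which the mean outcome is monotone. Chen, Khan and Tang (2020, 2024), hereafter CKT, drop this monotonicity and allow several indices by comparing whole outcome distributions. Both approaches retain a threshold-crossing first stage, which is equivalent to the monotonicity condition of Imbens and Angrist (1994); see Vytlacil (2002). That condition isolates a population of compliers. An invertibility assumption on this population, Assumption A-4 in CKT (2020), then locates the matches one at a time.

With defiers, the instrument reveals only a difference between two populations. An arbitrarily small share of defiers can make this difference non-invertible, and pointwise matching then breaks down. This paper shows that point identification survives. We treat the matches as a single map between covariate values and show that a false match cannot be continued into such a map. There are three main results.

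First, local invertibility and a degree condition can replace global invertibility (Theorem \ref{main}). The degree condition follows from a nonzero first stage whenever $J+1$ outcome probabilities are invertible in the \emph{population} (Theorem \ref{cells}). This covers smooth versions of all three covariate-matching examples in CKT. Second, in additive multinomial and Roy models with full index support, any dependence between the instrument and the data is necessary and sufficient for identification (Theorem \ref{iff}). Third, for multivalued treatments we give an order condition under which outcome values substitute for instrument values (Theorem \ref{multi}). The first two results hold for every structure that meets their conditions, while the third is generic. In exchange for dropping the selection model, we assume smoothness and need the matched covariates to cover a large enough compact set.

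The closest earlier work is Vuong and Xu (2017). They study a model with no selection equation in which the outcome is strictly increasing in a scalar error. They work with the same difference between compliers and defiers, and they align the two arms using the order of the real line. No such order is available with several indices. Chernozhukov and Hansen (2005) also assume a scalar monotone error. Lewbel (2000) needs no selection model but uses a regressor that enters the index additively in a known way. When covariates may enter selection freely, multinomial models are in general only set identified (Chesher, Rosen and Smolinski, 2013). Other treatments of non-monotone selection identify effects for a subgroup (de Chaisemartin, 2017) or use continuous instruments (Gautier and Hoderlein, 2011; Lee and Salani\'e, 2018). Feng (2019) combines covariates with a small instrument to handle multivalued treatments, in models with separable or scalar errors, and establishes uniqueness of an entire solution path. Fosgerau and Kristensen (2021) use connectedness to spread identification in index models with an injective link. Our use of the degree to exclude symmetries is adapted from proofs of Newman's (1931) theorem on periodic transformations; see Dress (1969).

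\section{Identification}\label{ident}

Suppose that $x$ has a match, that is, a covariate value $m(x)$ with $v(x,1)=v(m(x),0)$. Independence gives, for either $z$ and any set $A$,
\begin{equation}\label{formula}
\begin{split}
\Pr(Y_1\in A\mid X=x)={}&\Pr(Y\in A,D=1\mid X=x,Z=z)\\
&+\Pr(Y\in A,D=0\mid X=m(x),Z=z).
\end{split}
\end{equation}
This step uses nothing about $s$, so the problem is to find $m$. The distribution of $Y_0$ is handled by interchanging the arms.

Fix a function $T$ of the outcome with values in $\R^N$, $N\ge J$. The leading choice is a vector of indicators of outcome cells. The functions
\[
h_d(x)=E[T(Y)1\{D=d\}\mid X=x,Z=1]-E[T(Y)1\{D=d\}\mid X=x,Z=0]
\]
are identified. Write $D(z)=s(z,\eta)$, let $\pi=E[D(1)-D(0)]$ be the first stage, and define the \emph{net response} at an index value $u$ by
\[
\Delta(u)=E\big[(D(1)-D(0))\,T(g(u,\varepsilon))\big].
\]
Then $h_1(x)=\Delta(v(x,1))$ and $h_0(x)=-\Delta(v(x,0))$. Hence $\mu=m$ solves
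\begin{equation}\label{match}
h_1(x)+h_0(\mu(x))=0.
\end{equation}
If $\Delta$ is one-to-one, this equation determines $m(x)$ point by point, which is in essence the argument of CKT. We do not assume that it is.

Throughout, smooth means $C^\infty$ and $\partial$ denotes a Jacobian matrix. An \emph{embedding} is a smooth one-to-one map between open subsets of $\R^J$ with nonsingular Jacobian. The assumptions are as follows.\medskip

\noindent ASSUMPTION A-1: $(\varepsilon,\eta)$ is independent of $(X,Z)$. Both values of $Z$ have positive probability, and given either one, $X$ has a positive density on an open set $\X\subset\R^J$.\medskip

\noindent ASSUMPTION A-2: The index ranges over a connected open set $\V\subset\R^J$, on which each function $E[1\{D(z)=d\}T(g(u,\varepsilon))]$ is smooth in $u$. Each $v(\cdot,d)$ is an embedding of $\X$ into $\V$.\medskip

\noindent ASSUMPTION A-3: $v(\X^1,1)\subset v(\X,0)$ for a known connected open set $\X^1\subset\X$.\medskip

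\noindent ASSUMPTION A-4: Either (a) the function $\rho=\det(\partial\Delta'\,\partial\Delta)$ has no zero of infinite order in $\V$, or (b) every level set of $\Delta$ is discrete.\medskip

\noindent ASSUMPTION A-5: There are $J$ components of $\Delta$, collected in $\Lambda$, and a value $b$ such that $\Lambda^{-1}(b)$ is finite and nonempty and $\partial\Lambda$ is nonsingular on it.\medskip

Assumptions A-1 to A-3 define the \emph{admissible} structures. A quantity is identified if it is the same in all admissible structures that generate the observed distribution. Assumptions A-4 and A-5 are imposed only on the true structure. Assumption A-3 is the usual support condition for matching, and with A-2 it makes $m$ an embedding of $\X^1$ into $\X$. Any further covariates can be conditioned on. Assumption A-4 is local, and it allows the Jacobian of $\Delta$ to be singular, as it often is with defiers. Part (a) holds if $\Delta$ is real analytic and has rank $J$ at a single point. Part (b) says that each index value is locally identified from $\Delta$.

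Define the signed count and the symmetry group
\[
\kappa=\sum_{u\in\Lambda^{-1}(b)}\operatorname{sign}\det\partial\Lambda(u),\qquad
\Gamma=\{\text{diffeomorphisms }\gamma\text{ of }\V:\ \Delta\circ\gamma=\Delta\}.
\]

\begin{theorem}\label{main}
Suppose A-1 to A-5 hold.
\begin{enumerate}
\item[(i)] The group $\Gamma$ is finite and its order divides $\kappa$.
\item[(ii)] There is a compact set $\C\subset\V$, depending only on $\Delta$, with the following property. If $v(\X^1,1)\supset\C$, then every embedding $\mu:\X^1\to\X$ that solves (\ref{match}) satisfies $v(\mu(x),0)=\gamma(v(x,1))$ on $\X^1$ for some $\gamma\in\Gamma$.
\item[(iii)] If $v(\X^1,1)\supset\C$ and $\kappa=\pm1$, then $m$ is the only such embedding. The distribution of $Y_1$ given $X=x$ is then identified by (\ref{formula}) for almost every $x\in\X^1$.
\end{enumerate}
\end{theorem}

The proof uses two lemmas. Call an embedding $\psi$ of an open subset of $\V$ into $\V$ a \emph{local symmetry} if $\Delta\circ\psi=\Delta$. The first lemma carries a match across the points where the Jacobian of $\Delta$ is singular.

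\begin{lemma}\label{continue}
Suppose A-4 holds, and let $\psi$ be a local symmetry on a connected open set $O$. If $\psi$ is the identity on a nonempty open set, or fixes a point where $\rho>0$, then $\psi$ is the identity on $O$.
\end{lemma}

\begin{proof}
Let $e(u)=\psi(u)-u$ and let $I$ be the interior of $\{e=0\}$. Near a point where $\rho>0$ the map $\Delta$ is one-to-one, so any fixed point with $\rho>0$ lies in $I$. Thus $I$ is nonempty. It suffices to show that its closure $\bar I$ in $O$ equals $O$.

\emph{Case (a).} Suppose $\bar I\ne O$. By connectedness, $\bar I$ has a boundary point in $O$. Take $u'\notin\bar I$ close to that point, and let $u^*$ be a point of $\bar I$ nearest to $u'$. The open ball $B$ with center $u'$ and radius $|u'-u^*|$ misses $\bar I$. By continuity, $e$ and all its derivatives vanish at $u^*$.

Near $u^*$, Taylor's theorem gives $0=\Delta(u+e)-\Delta(u)=\partial\Delta(u)e+O(|e|^2)$. The smallest singular value of $\partial\Delta(u)$ is at least a constant times $\rho(u)^{1/2}$. So there is $c>0$ such that, for $u$ near $u^*$,
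\begin{equation}\label{gap}
e(u)=0\quad\text{or}\quad|e(u)|\ge c\,\rho(u)^{1/2}.
\end{equation}
Let $P$ be the first nonzero homogeneous term in the Taylor series of $\rho$ at $u^*$, and let $n$ be its degree. Choose $\theta$ with $\theta'(u'-u^*)>0$ and $P(\theta)\ne0$. For small $t>0$ the point $u_t=u^*+t\theta$ lies in $B$, and $\rho(u_t)\ge c't^n$ for some $c'>0$, while $|e(u_t)|=O(t^{n+1})$. By (\ref{gap}), $u_t$ is a fixed point with $\rho>0$. Hence $u_t\in I$, a contradiction.

\emph{Case (b).} We use two classical results on homeomorphisms of a connected manifold. If every point is periodic, then the homeomorphism is periodic (Montgomery, 1937). If it is periodic and is the identity on a nonempty open set, then it is the identity (Newman, 1931).

Let $u^*\in\bar I$, so that $\psi(u^*)=u^*$. Take a closed ball $B\subset O$ centered at $u^*$ whose boundary misses the level set through $u^*$. For small $\epsilon$, the component $U$ of $\{|\Delta-\Delta(u^*)|<\epsilon\}$ containing $u^*$ lies in $B$. The set $\psi(U)$ is connected, contains $u^*$ and satisfies the same inequality, so $\psi(U)\subset U$. Each level set meets $U$ in a finite set, which the one-to-one map $\psi$ must permute. So $\psi$ is a homeomorphism of $U$ all of whose points are periodic, and it is the identity on $U\cap I$. By the two results, it is the identity on $U$. Thus $I$ is both open and closed in $O$.
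\end{proof}

\begin{lemma}\label{count}
Suppose A-4 holds. Let $G$ be a subgroup of $\Gamma$, and let $L:\V\to\R^J$ be smooth with $L\circ\gamma=L$ for all $\gamma\in G$. Suppose $L^{-1}(b)$ is finite and nonempty and $\partial L$ is nonsingular on it. Then $G$ is finite and its order divides the signed count of $L^{-1}(b)$.
\end{lemma}

\begin{proof}
The group permutes $L^{-1}(b)$. If $\gamma\in G$ fixes one of these points, then $\gamma$ is the identity near it, because $L$ is one-to-one there. By Lemma \ref{continue}, $\gamma$ is the identity. So $G$ is finite and every orbit in $L^{-1}(b)$ has $|G|$ points.

We have $\partial L(\gamma(u))\,\partial\gamma(u)=\partial L(u)$, and $\det\partial\gamma$ has constant sign on the connected set $\V$. If this sign is positive for all $\gamma\in G$, then each orbit contributes $\pm|G|$ to the count. If it is negative for some $\gamma$, then $\gamma$ exchanges the positive and negative points, and the count is zero.
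\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Part (i) is Lemma \ref{count} with $G=\Gamma$ and $L=\Lambda$.

For (ii), write $S=\Lambda^{-1}(b)$ and fix $u_0\in S$. Note that $\rho>0$ on $S$. Two local symmetries $\psi,\tilde\psi$ on a connected open set that agree at $u_0$ must coincide, by Lemma \ref{continue} applied to $\tilde\psi\circ\psi^{-1}$. Take connected open sets $\V_1\subset\V_2\subset\cdots$ that contain $u_0$, have compact closures in $\V$, and have union $\V$.

Let $u'\in S$, and suppose that for every $n$ some local symmetry on $\V_n$ sends $u_0$ to $u'$. These maps extend one another, so together they form a local symmetry $\gamma$ defined on all of $\V$. Being one-to-one, $\gamma$ permutes the finite set $S$, so some iterate $\gamma^r$ fixes $u_0$. By Lemma \ref{continue}, $\gamma^r$ is the identity. Hence $\gamma$ is onto and belongs to $\Gamma$.

Since $S$ is finite, there is therefore an $n$ such that every local symmetry on $\V_n$ agrees at $u_0$ with an element of $\Gamma$. Let $\C$ be the closure of $\V_n$. If an embedding $\mu$ solves (\ref{match}), then $\psi=v(\cdot,0)\circ\mu\circ v(\cdot,1)^{-1}$ is a local symmetry on the connected set $v(\X^1,1)\supset\V_n$. It agrees with some $\gamma\in\Gamma$ at $u_0$, and hence on its whole domain.

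For (iii), part (i) shows that $\Gamma$ is trivial, so $\mu=m$. The matching map of any admissible structure that generates the data is an embedding that solves (\ref{match}). It therefore equals $m$, and (\ref{formula}) holds in that structure as well.
\end{proof}

If $S$ is a single point, the proof shows that $\C$ can be taken to be that point. In general, whether the support is large enough is a property of the observed distribution, since the solutions of (\ref{match}) depend only on $h_0$ and $h_1$.

We next give a primitive condition for $\kappa=\pm1$. It concerns the whole population and makes no reference to selection. Let $\Sigma$ be the open simplex of probability vectors in $\R^{J+1}$.\medskip

\noindent ASSUMPTION A-6: There is a partition $A_0,\dots,A_J$ of the outcome space such that $F=(F_0,\dots,F_J)$, where $F_j(u)=\Pr\{g(u,\varepsilon)\in A_j\}$, is a diffeomorphism from $\V$ onto $\Sigma$. The indicators of $A_1,\dots,A_J$ are components of $T$.\medskip

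Under A-6 we set $\Lambda_j(u)=E[(D(1)-D(0))1\{g(u,\varepsilon)\in A_j\}]$ for $j=0,\dots,J$, and $\Lambda=(\Lambda_1,\dots,\Lambda_J)$. Then
\begin{equation}\label{dominate}
|\Lambda_j|\le F_j,\qquad\sum_{j=0}^J\Lambda_j=\pi .
\end{equation}

\begin{lemma}\label{degree}
Suppose A-6 holds. Let $L=(L_0,\dots,L_J)$ be smooth on $\V$ with $\sum_jL_j=1$. Suppose that, for each $j$ and each sequence $u_k$, $F_j(u_k)\to0$ implies $L_j(u_k)\to0$. Then almost every $b\in\Sigma$ is a regular value of $L$ whose preimage is finite and has signed count $\pm1$.
\end{lemma}

\begin{proof}
Fix $b\in\Sigma$. The set of $(t,u)\in[0,1]\times\V$ with $tL(u)+(1-t)F(u)=b$ is compact. Otherwise it would contain a sequence along which some $F_j(u_k)\to0$, and this would force $b_j=0$. By homotopy invariance, the Brouwer degree of $L$ at $b$ equals that of the diffeomorphism $F$, which is $\pm1$. By Sard's theorem almost every $b$ is a regular value. Its preimage is then compact and discrete, and the degree is the signed count.
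\end{proof}

\begin{theorem}\label{cells}
Suppose A-1 to A-3 and A-6 hold, and $\pi\ne0$. Then A-5 holds with $\kappa=\pm1$. If $\Delta$ is real analytic, then A-4 holds as well, so that Theorem \ref{main}(iii) applies whenever $v(\X^1,1)\supset\C$.
\end{theorem}

\begin{proof}
By (\ref{dominate}), Lemma \ref{degree} applies to $L_j=\Lambda_j/\pi$. This gives the first claim and shows that $\rho>0$ somewhere. An analytic function on a connected set that is not identically zero has no zero of infinite order.
\end{proof}

\section{Examples}

Examples 1 to 3 are the covariate-matching examples of CKT, now with arbitrary selection. In each, $T$ consists of the cell indicators, and we check A-6 and analyticity. Theorem \ref{cells} then gives identification from any instrument with a nonzero first stage.

Say that $\varepsilon$ has a \emph{normal component} if $\varepsilon=\xi+\nu$, where $\nu$ is nondegenerate normal and independent of $(\xi,\eta)$. The joint law of $(\xi,\eta)$ is unrestricted. In that case $\varepsilon$ has a positive smooth density. Moreover, for any Borel set $B$, the function $u\mapsto E[(D(1)-D(0))1\{u+\varepsilon\in B\}]$ is analytic, because it is the convolution of a bounded function with a normal density.\bigskip

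\noindent\textbf{Example 1. (Heteroskedastic outcome)} Let $g(u,\varepsilon)=u_1+u_2\varepsilon$ on $\V=\R\times(0,\infty)$, where $\varepsilon$ has a normal component. Any two cutoffs $y_1<y_2$ define three cells. The map from $u$ to $a_i=(y_i-u_1)/u_2$, $i=1,2$, is an analytic diffeomorphism onto $\{a_1<a_2\}$. The distribution function of $\varepsilon$ then carries this set diffeomorphically onto $\Sigma$. So A-6 holds and $\Delta$ is analytic.\bigskip

\noindent\textbf{Example 2. (Multinomial choice)} Let $\V=\R^J$ and
\[
g(u,\varepsilon)=\arg\max_{0\le j\le J}\{\beta_ju_j+\xi_j+\nu_j\},\qquad u_0=\xi_0=0.
\]
The $\nu_j$ are i.i.d.\ standard extreme value and independent of $(\beta,\xi,\eta)$. The random slopes lie in $(0,\bar\beta]$, and $(\beta,\xi)$ may depend on $\eta$ in any way. Logit probabilities are holomorphic and uniformly bounded on $\{|\operatorname{Im}u_j|<1/(2\bar\beta)\text{ for all }j\}$, so $\Delta$ is analytic.

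For A-6, note that $\partial F_i/\partial u_j<0$ for all $i\ne j$, including $i=0$, and that $\sum_iF_i=1$. The Jacobian of $(F_1,\dots,F_J)$ is therefore strictly diagonally dominant by columns, and so nonsingular. Also $F_j\to0$ as $u_j\to-\infty$ and $F_0\to0$ as $u_j\to\infty$, so $F$ is proper as a map into $\Sigma$. A proper local diffeomorphism from a connected set into a convex open set is a diffeomorphism onto it. The same argument applies to the additive model with utilities $0$ and $u_j+\varepsilon_j$ when $\varepsilon$ has a normal component.

Pointwise matching can fail here however few the defiers are. Let $\xi=0$. Give compliers share $p_C$ and slopes $1$, and give defiers share $p_F\in(0,p_C)$ and slopes $1/\sigma$, where $\sigma<p_F/p_C$. With $W(u)=\log(1+\sum_je^{u_j})$, the net response is the gradient of
\[
\phi(u)=p_CW(u)-p_F\sigma W(u/\sigma)=\pi\max\{0,u_1,\dots,u_J\}+O(1).
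\]
The Hessian of $\phi$ is negative definite near the origin. For $\bar u$ near the origin, $\phi(u)-\Delta(\bar u)'u$ thus has a strict local maximum at $\bar u$. It also tends to infinity with $|u|$, so it has a global minimum at some $u'\ne\bar u$. Then $\Delta(u')=\Delta(\bar u)$. An open set of index values has false matches, and Theorem \ref{cells} applies nonetheless.\bigskip

\noindent\textbf{Example 3. (Roy model)} Let $\V=\R^J$, and let the outcome be the pair consisting of the wage $\max_j(u_j+\varepsilon_j)$ and the sector $j\in\{1,\dots,J\}$ that attains it. Suppose $\varepsilon$ has a normal component. Choose any wage cutoff and normalize it to zero. Let $A_0$ be the event that the wage is below the cutoff, and $A_j$ the event that it is above the cutoff in sector $j$. These cells follow the additive model of Example 2. So a single cutoff identifies $m$, and (\ref{formula}) then gives the joint distribution of the potential wage and sector.\bigskip

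In additive models with full support, even the first stage is dispensable. The instrument may leave the treated share unchanged and alter only who is treated. For the next result, call a structure admissible if it satisfies A-1, A-2 and
\begin{equation}\label{overlap}
v(\X,0)=v(\X,1),\qquad0<\Pr(D=1\mid\varepsilon)<1\ \text{ almost surely}.
\end{equation}

\begin{theorem}\label{iff}
Suppose the data come from an admissible structure with $v(\X,d)=\R^J$ that is either an additive model of Example 2 (all slopes equal to one, or a normal component) or the model of Example 3. Then the distributions of $Y_0$ and $Y_1$ given $X$ are identified if and only if $(Y,D)$ and $Z$ are not independent given $X$.
\end{theorem}

\begin{proof}
Write the utilities as $0$ and $u_j+\varepsilon_j$. Define the signed measure $\delta(B)=E[(D(1)-D(0))1\{\varepsilon\in B\}]$. Since $\Lambda_0(u)=\delta\{e:e\le-u\}$, the following are equivalent: $\Lambda_j\equiv0$ for all $j$; $\delta=0$; $(\varepsilon,D)$ is independent of $(X,Z)$; and $(Y,D)$ is independent of $Z$ given $X$.

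\emph{Necessity.} Suppose these conditions hold. For $c\in\R^J$, replace $v(x,1)$ by $v(x,1)+c$, replace $\varepsilon$ by $\varepsilon-Dc$, and take $\eta=D$. The new structure is admissible and generates the same data. Taking $c=(t,\dots,t)$ and varying $t$ changes the probability that $Y_1\in A_0$ among the untreated.

\emph{Sufficiency.} Suppose the conditions fail. The argument has three steps.

\emph{Step 1: $\det\partial\Lambda$ is not identically zero.} The map $\Lambda$ is the gradient of
\[
\phi(u)=\int\big[\max\{0,\max_j(u_j+e_j)\}-\max\{0,\max_je_j\}\big]\,\delta(de).
\]
Suppose the maximal rank of the Hessian of $\phi$ is below $J$. By analyticity this rank is attained on a dense open set, and there the level sets of $\Lambda$ are manifolds of positive dimension. They are locally affine, by a classical argument (Hartman and Nirenberg, 1959). Let $a$ and $c$ be vector fields in the kernel of the Hessian and let $w$ be a constant vector. Differentiating $\phi''(a,c)=0$ along $w$ gives $\phi'''(w,a,c)=0$. Differentiating $\phi''(c,w)=0$ along $a$ then shows that the derivative of $c$ along $a$ is again in the kernel. So the level sets are totally geodesic.

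Through each $u$ in the dense set there is thus a segment on which $\Lambda$ is constant. By analyticity, $\Lambda$ is constant on the whole line $u+t\theta$, and so is $\Lambda_0$. Put $\theta_0=0$. Each $\theta_j$ is either below the largest or above the smallest of $\theta_0,\dots,\theta_J$, so $F_j$ tends to zero at one end of the line. By (\ref{dominate}), $\Lambda_j(u)=0$ for all $j$. By continuity $\Lambda_j\equiv0$ for all $j$, a contradiction.

\emph{Step 2: $\Gamma$ is finite.} Step 1 gives A-4(a) and shows that the range of $\Lambda$ contains an open set. By Sard's theorem, the range contains a regular value at which $\Lambda_0,\dots,\Lambda_J$ are all nonzero. By (\ref{dominate}), every $F_j$ is bounded away from zero on its preimage. The preimage is therefore compact, hence finite, and Lemma \ref{count} applies.

\emph{Step 3: no admissible structure uses a nontrivial symmetry.} Take another admissible structure that generates the data, with matching map $\tilde m$. Then $\gamma=v(\cdot,0)\circ\tilde m\circ v(\cdot,1)^{-1}$ belongs to $\Gamma$. Let $n$ be its order. Consider the identified functions
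\[
r_{dj}(x)=\sum_z\Pr(Z=z)\Pr(Y\in A_j,D=d\mid X=x,Z=z).
\]
In either structure, $r_{dj}(x)=\Pr\{g(v(x,d),\varepsilon)\in A_j,\,D=d\}$. By (\ref{overlap}), the law of $\varepsilon$ and its law given $D=d$ are mutually absolutely continuous. So in either structure, $r_{dj}(x_k)\to0$ if and only if $\Pr\{g(v(x_k,d),\varepsilon)\in A_j\}\to0$. Applying this in the true structure, then in the alternative one, and then in the true one again gives
\[
F_j(v(x_k,1))\to0\ \Rightarrow\ r_{1j}(x_k)\to0\ \Rightarrow\ r_{0j}(\tilde m(x_k))\to0\ \Rightarrow\ F_j(v(\tilde m(x_k),0))\to0 .
\]
That is, $F_j(u_k)\to0$ implies $F_j(\gamma(u_k))\to0$. Lemma \ref{degree} therefore applies to the average $L=n^{-1}\sum_{i=0}^{n-1}F\circ\gamma^i$, which satisfies $L\circ\gamma=L$. By Lemma \ref{count}, $n$ divides $1$. Hence $\tilde m=m$, and (\ref{formula}) and its counterpart for $Y_0$ complete the proof.
\end{proof}

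The last example shows that the condition on $\kappa$ cannot simply be deleted from Theorem \ref{main}, even when there are no defiers.\bigskip

\noindent\textbf{Example 4. (A two-point identified set)} Let $g(u,\varepsilon)=(u+\varepsilon)^2$, as in the third simulation design of CKT, with $v(\X,d)=\R$ and $E\varepsilon^2<\infty$. Suppose that there are no defiers, that $\pi>0$, and that $\varepsilon$ is symmetric about zero among compliers. With $T(y)=y$, the net response is $\pi u^2$ plus a constant. So A-4 and A-5 hold, $\kappa=0$, and $\Gamma=\{u\mapsto\pm u\}$.

Both symmetries correspond to admissible structures. Changing the sign of $v(x,1)$, and of $\varepsilon$ among always-takers, leaves the data distribution unchanged. It changes $E[Y_1\mid X=x]$ by $-4v(x,1)E[\varepsilon1\{D(0)=D(1)=0\}]$. When this quantity is nonzero, the identified set has exactly two points.

\section{Extension}

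Now let $D$ take values in $\{0,\dots,K\}$, while $Z$ remains binary and $s$ remains unrestricted. We keep A-1 and A-2. In place of A-3, suppose that a known open set $\X^0$ satisfies $v(\X^0,0)\subset v(\X,d)$ for all $d$, and define $m_d$ by $v(x,0)=v(m_d(x),d)$. As before,
\begin{gather}
\Pr(Y_0\in A\mid X=x)=\sum_d\Pr(Y\in A,D=d\mid X=m_d(x),Z=z),\label{formulaK}\\
\sum_dh_d(m_d(x))=0.\label{matchK}
\end{gather}
The other potential outcomes are handled by relabeling.

Divide the outcome space into cells $A_0,\dots,A_N$, and let $T$ collect the indicators of the last $N$. Let $\pi_{ij}$ be the share of the type $(D(0),D(1))=(i,j)$, and let $q_{ij}(u)\in\R^N$ be the mean of $T(g(u,\varepsilon))$ for that type. Assume that all cell probabilities of each type are smooth and positive. In terms of indices, (\ref{matchK}) reads
\[
\Psi(u_0,\dots,u_K)\equiv\sum_{i,j}\pi_{ij}\,[q_{ij}(u_j)-q_{ij}(u_i)]=0,
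\]
where each $u_d$ is now a point of $\V$.

To define genericity, start from any such structure. For each type and each $l\ge1$, multiply the probability of $A_l$ by $\exp(a_{ijl}+b_{ijl}'u)$ and renormalize, leaving the distributions within cells unchanged. Every $\theta=(a,b)$ gives a structure of the form (\ref{outcome})--(\ref{selection}), with $\varepsilon$ consisting of the type and an independent uniform variable. This use of a finite-dimensional family of perturbations, and the dimension count in part (i) below, follow Sauer, Yorke and Casdagli (1991).

\begin{theorem}\label{multi}
\begin{enumerate}
\item[(i)] Suppose $N>KJ$, and the graph that joins treatments $i\ne j$ whenever $\pi_{ij}+\pi_{ji}>0$ is connected. Then for Lebesgue almost every $\theta$, the distribution of $Y_0$ given $X$ is identified on $\X^0$.
\item[(ii)] Suppose the outcome takes only $N+1$ values, $N<KJ$, and all $\pi_{ij}>0$. Fix $x^*\in\X^0$. Then for almost every $\theta$, the distribution of $Y_0$ given $X$ is not identified in any neighborhood of $x^*$.
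\end{enumerate}
\end{theorem}

\begin{proof}
(i) If $u_0,\dots,u_K$ are not all equal, connectedness gives a type with $\pi_{ij}>0$ and $u_i\ne u_j$. We can perturb the affine functions $a_{ijl}+b_{ijl}'u$ so that they are unchanged at $u_i$ and change arbitrarily at $u_j$. The derivative of $\Psi$ with respect to $\theta$ is therefore onto $\R^N$. By the transversality theorem (Guillemin and Pollack, 1974, Chapter 2), for almost every $\theta$ zero is a regular value of $\Psi$ away from the diagonal.

The off-diagonal zeros then form a manifold of dimension $(K+1)J-N<J$, or an empty set, and their projection on $u_0$ has measure zero. So for almost every $x\in\X^0$, the true matches are the only solution of (\ref{matchK}). The matching maps of any admissible structure that generates the data are continuous solutions, so they equal the true ones on $\X^0$. Now apply (\ref{formulaK}).

(ii) Let $H_i^0=\sum_j\pi_{ij}q_{ij}$ and $H_j^1=\sum_i\pi_{ij}q_{ij}$, and let $u^*=v(x^*,0)$. Let $M$ be the Jacobian of $\Psi$ with respect to $(u_1,\dots,u_K)$ at $(u^*,\dots,u^*)$, and let $R=[\partial H_1^0(u^*),\dots,\partial H_K^0(u^*)]$. Both are $N\times KJ$ matrices that are analytic in $\theta$.

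By varying $b$ with $a_{ijl}=-b_{ijl}'u^*$, we can give the matrices $\partial q_{ij}(u^*)$ any values. For $d\ge1$, $\partial q_{0d}$ enters only block $d$ of $M$, and $\partial q_{dd}$ enters only block $d$ of $R$. So $(M,R)$ can be any pair of matrices. By analyticity, for almost every $\theta$ the matrix $M$ has rank $N$ and there is a vector $e$ with $Me=0$ and $Re\ne0$.

The implicit function theorem gives smooth solutions $(u,u_1(u,t),\dots,u_K(u,t))$ of $\Psi=0$ near $(u^*,0)$ such that $u_d(u,0)=u$ and the derivative of $(u_1,\dots,u_K)$ in $t$ at $(u^*,0)$ is $e$. Let $\chi$ be smooth and supported in a small ball around $u^*$, with $\chi(u^*)=1$. For small $t$, the map $\gamma_d(u)=u_d(u,t\chi(u))$ extends to a diffeomorphism of $\V$ that is the identity outside the ball. Let $\gamma_0$ be the identity, and put
\[
r_i=H_i^0\circ\gamma_i-H_i^0,\qquad c_j=H_j^1\circ\gamma_j-H_j^1 .
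\]
Since $\Psi(\gamma_0,\dots,\gamma_K)=0$, we have $\sum_ir_i=\sum_jc_j\equiv\bar r$. Keep the type shares, and define a new structure by
\[
\tilde v(\cdot,d)=\gamma_d^{-1}\circ v(\cdot,d),\qquad
\pi_{ij}\tilde q_{ij}=\pi_{ij}q_{ij}+\frac{r_i+c_j}{K+1}-\frac{\bar r}{(K+1)^2}.
\]
For small $t$ the $\tilde q_{ij}$ are valid cell probabilities, and the index ranges are unchanged. Summing over $j$ or over $i$ gives $\tilde H_d^z=H_d^z\circ\gamma_d$, so the new structure generates the same data. The probabilities of $Y_0$ given $X=x^*$ change by $\bar r(u^*)=tRe+O(t^2)\ne0$. By continuity they also change near $x^*$.
\end{proof}

With a continuous outcome, any $KJ+1$ cutoffs that give cells of positive probability meet the order condition. A binary instrument then generically suffices for any finite number of treatments. The counting argument says nothing about the boundary case $N=KJ$. For a binary treatment, that case contains the multinomial choice model, and it is the case that Theorem \ref{cells} addresses.

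\section{Estimation}

Return to a binary treatment. Solving the sample version of (\ref{match}) separately at each $x$ may select a false match, so we estimate the matching map as a whole. Let $\mathcal M$ be a set of embeddings of $\X^1$ into $\X$ that contains $m$ and is compact under locally uniform convergence. Let $w$ be a positive probability density on $\X^1$. Given continuous estimators $\hat h_d$, let $\hat m$ minimize
\[
\hat Q(\mu)=\int_{\X^1}\min\{1,|\hat h_1(x)+\hat h_0(\mu(x))|\}\,w(x)\,dx
\]
over $\mathcal M$. Given estimators $\hat\lambda_d$ of $\lambda_d(x)=E[Y1\{D=d\}\mid X=x,Z=1]$, we estimate $E[Y_1\mid X=x]$ by $\hat\lambda_1(x)+\hat\lambda_0(\hat m(x))$. Any real function of the outcome can take the place of $Y$.

\begin{theorem}
Suppose the conditions of Theorem \ref{main}(iii) hold, each $\lambda_d$ is continuous, and $\hat h_d$ and $\hat\lambda_d$ are uniformly consistent on compact subsets of $\X$. Then $\hat m$ and $\hat\lambda_1+\hat\lambda_0\circ\hat m$ are consistent for $m$ and $E[Y_1\mid X=\cdot\,]$, uniformly on compact subsets of $\X^1$.
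\end{theorem}

\begin{proof}
Let $Q$ be the criterion with $h_d$ in place of $\hat h_d$. For compact $B\subset\X^1$, the set $\{\mu(x):\mu\in\mathcal M,\,x\in B\}$ is compact in $\X$. Hence
\[
\sup_{\mathcal M}|\hat Q-Q|\le o_p(1)+\int_{\X^1\setminus B}w(x)\,dx,
\]
and the last term can be made arbitrarily small. The function $Q$ is continuous on the compact set $\mathcal M$, and by Theorem \ref{main} it vanishes only at $m$. So $\hat m\to m$ in probability. The second claim follows from the continuity of $\lambda_0$, the uniform consistency of $\hat\lambda_d$, and (\ref{formula}).
\end{proof}

\section{Conclusion}

Covariate matching in weakly separable models does not require monotonicity in either equation, nor does it require the outcomes of compliers to determine the indices. For a binary treatment, invertibility in the population and a nonzero first stage give the net response a degree of $\pm1$. Together with a local condition, this rules out every false matching map. The results also bear on the choice of cutoffs raised by CKT. For identification, $J+1$ cells satisfying A-6 are enough, and in Examples 1 and 3 the cutoffs can be placed anywhere.

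Three questions remain open. The proof of Theorem \ref{main} gives no bound on the size of $\C$. The boundary case $N=KJ$ is unresolved for three or more treatments. Finally, we have shown only consistency, and rates of convergence will depend on how the Jacobian of the net response degenerates.

\section*{References}
\begin{description}\small
\item Chen, S., S. Khan and X. Tang (2020): ``Dummy Endogenous Variables in Weakly Separable Multiple Index Models without Monotonicity,'' arXiv:2003.04337.
\item Chen, S., S. Khan and X. Tang (2024): ``Endogeneity in Weakly Separable Models without Monotonicity,'' \emph{Journal of Econometrics}, 238; arXiv:2208.05047.
\item Chernozhukov, V. and C. Hansen (2005): ``An IV Model of Quantile Treatment Effects,'' \emph{Econometrica}, 73, 245--261.
\item Chesher, A., A. Rosen and K. Smolinski (2013): ``An Instrumental Variable Model of Multiple Discrete Choice,'' \emph{Quantitative Economics}, 4, 157--196.
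\item de Chaisemartin, C. (2017): ``Tolerating Defiance? Local Average Treatment Effects without Monotonicity,'' \emph{Quantitative Economics}, 8, 367--396.
\item Dress, A. (1969): ``Newman's Theorems on Transformation Groups,'' \emph{Topology}, 8, 203--207.
\item Feng, J. (2019): ``Matching Points: Supplementing Instruments with Covariates in Triangular Models,'' arXiv:1904.01159.
\item Fosgerau, M. and D. Kristensen (2021): ``Identification of a Class of Index Models: A Topological Approach,'' \emph{Econometrics Journal}, 24, 121--133.
\item Gautier, E. and S. Hoderlein (2011): ``A Triangular Treatment Effect Model with Random Coefficients in the Selection Equation,'' arXiv:1109.0362.
\item Guillemin, V. and A. Pollack (1974): \emph{Differential Topology}, Prentice-Hall.
\item Hartman, P. and L. Nirenberg (1959): ``On Spherical Image Maps Whose Jacobians Do Not Change Sign,'' \emph{American Journal of Mathematics}, 81, 901--920.
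\item Imbens, G. and J. Angrist (1994): ``Identification and Estimation of Local Average Treatment Effects,'' \emph{Econometrica}, 62, 467--475.
\item Lee, S. and B. Salani\'e (2018): ``Identifying Effects of Multivalued Treatments,'' \emph{Econometrica}, 86, 1939--1963.
\item Lewbel, A. (2000): ``Semiparametric Qualitative Response Model Estimation with Unknown Heteroscedasticity or Instrumental Variables,'' \emph{Journal of Econometrics}, 97, 145--177.
\item Montgomery, D. (1937): ``Pointwise Periodic Homeomorphisms,'' \emph{American Journal of Mathematics}, 59, 118--120.
\item Newman, M. H. A. (1931): ``A Theorem on Periodic Transformations of Spaces,'' \emph{Quarterly Journal of Mathematics}, 2, 1--8.
\item Sauer, T., J. Yorke and M. Casdagli (1991): ``Embedology,'' \emph{Journal of Statistical Physics}, 65, 579--616.
\item Vuong, Q. and H. Xu (2017): ``Counterfactual Mapping and Individual Treatment Effects in Nonseparable Models with Binary Endogeneity,'' \emph{Quantitative Economics}, 8, 589--610.
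\item Vytlacil, E. (2002): ``Independence, Monotonicity, and Latent Index Models: An Equivalence Result,'' \emph{Econometrica}, 70, 331--341.
\item Vytlacil, E. and N. Yildiz (2007): ``Dummy Endogenous Variables in Weakly Separable Models,'' \emph{Econometrica}, 75, 757--779.
\end{description}

\end{document}
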